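# A short proof of Fisher consistency for hierarchical outcome-weighted learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Individualized treatment rules (ITRs) choose a treatment from the characteristics of a patient. For treatments arranged in a tree, Fan, Lu, Zhao, Fu and Liu (2022) introduced hierarchical outcome-weighted angle-based learning (HOAL) and showed that it is Fisher consistent for rewards of either sign. Their proof separates positive from negative rewards and estimates four families of sums. We give a short, self-contained proof under the same assumptions. Each node is represented by one convex function, so that the competitors of a node cancel from the first-order conditions after a single monotonicity step. The resulting inequality also handles tied scores and the linear loss, which previously required its own proof.

**Keywords and phrases:** Angle-based classification, Fisher consistency, negative rewards, pairwise comparison loss, precision medicine.

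**Contents:** 1. Introduction · 2. Methodology · 3. Statistical theory · 4. Discussion · Appendix A: Proof of conclusions in Section 3 · References

## 1. Introduction

Patients with the same disease often benefit from different treatments, and a central task of precision medicine is to learn from data which treatment suits whom. Many methods do so by minimizing a convex surrogate of the clinical objective. Such a method is Fisher consistent if the population minimizer of the surrogate gives the optimal individualized treatment rule (ITR).

Zhao et al. [10] introduced outcome weighted learning, which turns the choice between two treatments into weighted classification. Wang [6] recently developed its theory for general losses, with two treatments and nonnegative rewards. Chen et al. [1] accommodated a negative reward by reflecting the loss. Zhang et al. [9] and Huang, Goldberg and Xu [4] established Fisher consistency for multicategory methods that allow negative rewards.

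For labels arranged in a tree, Fan et al. [2] extended the simplex coding of Zhang and Liu [8] and obtained a Fisher consistent classifier. Fan et al. [3] combined this embedding with a reflected pairwise comparison loss to define HOAL. Their main theorem, Theorem 1 of [3], states that HOAL is Fisher consistent. Their convergence rates, which follow the general theory of Shen and Wang [5], concern the optimal ITR by virtue of this theorem. We do not revisit the rates here.

The difficulty in the theorem comes from negative rewards. With nonnegative weights, Zhang [7] showed that the pairwise comparison loss preserves the order of the weights, by exchanging two scores and then using first-order conditions to exclude ties. With signed rewards, the best treatment may have a smaller positive part than a rival, and the exchange argument no longer applies directly. The only earlier proof we know, in Appendix C.2 of [3], perturbs the minimizer and splits the change in risk into four multiple sums. Two are bounded separately, and the other two are regrouped and bounded together.

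This paper makes two contributions. Firstly, we replace those estimates by one inequality for convex functions, whose proof takes two lines. From [3] we retain the first-order comparison of the optimal child with its highest-scoring rival, and the device of writing the positive part of a reward as the reward minus its negative part. The new step is to keep both signs of the reward inside one convex function per node. The competitors then enter every first-order condition through the same monotone function, so they cancel and need not be estimated. Secondly, we show that the same inequality covers the linear loss and other cases in which no minimizer exists, and that it explains the assumption on negative rewards.

Section 2 recalls the method. Section 3 states the theorem, the inequality and its further consequences, and Section 4 contains a brief discussion. The proofs are in the Appendix, where Subsections A.1 and A.2 give the whole proof of the theorem.

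## 2. Methodology

In this section, we recall the setting of [3], using a single index for each node.

### 2.1. Individualized treatment rules on a tree

Consider a finite rooted tree in which every nonleaf node has two or more children. Let $\mathcal T$ be the set of nodes other than the root, and let $\mathrm{Sib}(i)$ be the set of siblings of $i\in\mathcal T$, excluding $i$. A treatment is a path from the root to a leaf, and $i\in a$ means that the path $a$ visits $i$.

We observe $Z=(\boldsymbol X,A,R)$, consisting of covariates, a treatment and a real reward, where $\Pr(a|\boldsymbol x)>0$ for every treatment $a$. An ITR $\mathcal D$ maps covariates to treatments. We take $E\{|R|/\Pr(A|\boldsymbol X)\}<\infty$, which says that every ITR has a finite value
$$
\mathcal V(\mathcal D)=E\left\{\frac{R\,I(A=\mathcal D(\boldsymbol X))}{\Pr(A|\boldsymbol X)}\right\}.
$$
The optimal ITR $\mathcal D^*$ maximizes the value. Equivalently, it minimizes the weighted misclassification error
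$$
\mathcal C(\mathcal D)=E\{R\,I(R\ge0)/\Pr(A|\boldsymbol X)\}-\mathcal V(\mathcal D).
$$
As in [3], the optimal path $\mathcal D^*(\boldsymbol x)$ is understood to be unique.

### 2.2. Hierarchical outcome-weighted angle-based learning

The embedding of [2, 3] takes values in $\mathbb R^K$, where $K+1$ is the number of leaves. A node with $N$ children is given its own block of $N-1$ coordinates. In that block, its children receive the vertices $\boldsymbol\eta_i$ of a regular simplex centered at the origin, with some common length $L>0$. The embedded point of $i$ is $\boldsymbol\xi_i=\boldsymbol\xi_{\mathrm{Par}(i)}+\boldsymbol\eta_i$, where $\mathrm{Par}(i)$ is the parent of $i$ and the root is placed at $\boldsymbol 0$.

If $h$ is one of these $N$ children, then $\langle\boldsymbol\eta_h,\boldsymbol\eta_i\rangle$ equals $L^2$ for $i=h$, equals $-L^2/(N-1)$ for $i\in\mathrm{Sib}(h)$, and vanishes otherwise. Hence, for any two siblings $i,j$ anywhere in the tree,
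$$
\langle\boldsymbol\eta_h,\boldsymbol\eta_i-\boldsymbol\eta_j\rangle=c\,\{I(i=h)-I(j=h)\},\tag{2.1}
$$
where $c=L^2N/(N-1)>0$ depends only on the parent of $h$.

A vector $\boldsymbol z\in\mathbb R^K$ gives node $i$ the score $s_i=\langle\boldsymbol\eta_i,\boldsymbol z\rangle$, so that $\langle\boldsymbol\xi_i-\boldsymbol\xi_j,\boldsymbol z\rangle=s_i-s_j$ for siblings. The top–down strategy starts at the root and repeatedly moves to a child with the largest score. Our results hold however ties are broken. For a decision function $\boldsymbol f$, the path obtained from $\boldsymbol z=\boldsymbol f(\boldsymbol x)$ is denoted by $\mathcal D_{\boldsymbol f}(\boldsymbol x)$.

By (2.1), the vector $\sum_{i\in a\cap\mathcal T}\boldsymbol\eta_i$ leads to the path $a$, so every ITR has the form $\mathcal D_{\boldsymbol f}$. The Bayes rule $\bar{\boldsymbol f}$, which minimizes $\mathcal C(\mathcal D_{\boldsymbol f})$, therefore satisfies $\mathcal D_{\bar{\boldsymbol f}}=\mathcal D^*$.

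Given a loss $\ell$, let $\ell_R(u)$ be $\ell(u)$ for $R\ge0$ and $\ell(-u)$ for $R<0$. The HOAL loss and its conditional risk are
$$
V(\boldsymbol z,Z)=\sum_{i\in\mathcal T}\frac{I(i\in A)}{\Pr(i\in A|\boldsymbol X)}\sum_{j\in\mathrm{Sib}(i)}|R|\,\ell_R(s_i-s_j),
\qquad
Q_{\boldsymbol x}(\boldsymbol z)=E\{V(\boldsymbol z,Z)\mid\boldsymbol X=\boldsymbol x\}.\tag{2.2}
$$
The risk is $\mathcal R_V(\boldsymbol f)=E\{Q_{\boldsymbol X}(\boldsymbol f(\boldsymbol X))\}$. Following the proof in [3], its minimizer $\boldsymbol f^*$ is taken pointwise, meaning that $\boldsymbol f^*(\boldsymbol x)$ minimizes $Q_{\boldsymbol x}$.

**Remark 1.** For continuous $\ell$, any minimizer of $\mathcal R_V$ with finite risk has this property almost surely. Indeed, for each rational vector $\boldsymbol z$, the event $Q_{\boldsymbol X}(\boldsymbol z)<Q_{\boldsymbol X}(\boldsymbol f^*(\boldsymbol X))$ is null, since otherwise resetting $\boldsymbol f^*$ to $\boldsymbol z$ on it would lower the risk. Continuity extends the comparison to all $\boldsymbol z$.

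## 3. Statistical theory

In this section, we state the consistency theorem and the inequality behind it. We then draw two further conclusions, neither of which is needed for the theorem.

### 3.1. Fisher consistency

Fix $\boldsymbol x$. For $i\in\mathcal T$, define
$$
R_i^+=E\{R\,I(R\ge0)\mid\boldsymbol X=\boldsymbol x,\ i\in A\},\qquad
R_i^-=E\{R\,I(R<0)\mid\boldsymbol X=\boldsymbol x,\ i\in A\}.
$$
Then $R_i^-\le0\le R_i^+$, and $R_i=R_i^++R_i^-$ is the expected reward at node $i$. The two assumptions of [3] are as follows.

**Assumption 1.** *Every node $o\in\mathcal T$ on $\mathcal D^*(\boldsymbol x)$ satisfies $R_o>R_j$ for all $j\in\mathrm{Sib}(o)$.*

**Assumption 2.** *Every node $o\in\mathcal T$ on $\mathcal D^*(\boldsymbol x)$ satisfies $R_o^-\ge R_j^-$ for all $j\in\mathrm{Sib}(o)$.*

In [3], both are expressed by saying that $o$ is the maximizer among the children of its parent. We allow ties in the second.

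**Theorem 1** (Fan et al. [3]). *Let $\ell$ be differentiable, with $\ell'$ negative and nondecreasing. If Assumptions 1 and 2 hold, then $\mathcal D_{\boldsymbol f^*}(\boldsymbol x)=\mathcal D_{\bar{\boldsymbol f}}(\boldsymbol x)$.*

The proof uses the following lemma, in which $g_i$ is the partial derivative of $\sum_{h,j\in S}\phi_h(s_h-s_j)$ with respect to $s_i$.

**Lemma 1.** *Let $S$ be a finite set. For $i\in S$, let $\phi_i$ be a differentiable convex function on $\mathbb R$, let $s_i\in\mathbb R$, and put*
$$
g_i=\sum_{j\in S}\phi_i'(s_i-s_j)-\sum_{j\in S}\phi_j'(s_j-s_i).\tag{3.1}
$$
*If $s_i\le s_t$, then*
$$
g_i-g_t\le\sum_{j\in S}(\phi_i'-\phi_t')(s_t-s_j).
$$

Only the functions of $i$ and $t$ appear on the right. When $t$ has the largest score, they are evaluated only on $[0,\infty)$, where Assumptions 1 and 2 order their slopes.

### 3.2. Risks without a minimizer

The infimum of $Q_{\boldsymbol x}$ need not be attained. For the linear loss $\ell(u)=-u$, the conditional risk has the form $Q_{\boldsymbol x}(\boldsymbol z)=-\langle\boldsymbol w(\boldsymbol x),\boldsymbol z\rangle$. Remark 3 of [3] therefore defines $\boldsymbol f^*$ under the constraint $E\|\boldsymbol f\|^2\le1$, and consistency is proved by a separate calculation that presupposes $0<E\|\boldsymbol w\|^2<\infty$. Part (b) below recovers that result. Parts (a) and (c) cover two other ways to interpret an unattained infimum.

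**Proposition 1.** *Let the conditions of Theorem 1 hold.*

*(a) For every $\lambda>0$, the function $Q_{\boldsymbol x}(\boldsymbol z)+\lambda\|\boldsymbol z\|^2$ has a unique minimizer, which leads to $\mathcal D^*(\boldsymbol x)$.*

*(b) For the linear loss with $0<E\|\boldsymbol w\|^2<\infty$, the minimizer of $\mathcal R_V$ subject to $E\|\boldsymbol f\|^2\le1$ leads to $\mathcal D^*(\boldsymbol x)$ at almost every $\boldsymbol x$ satisfying Assumption 1. Assumption 2 is not needed.*

*(c) If $\ell$ is bounded below, there is $\epsilon>0$, depending on $\boldsymbol x$, such that every $\boldsymbol z$ with $Q_{\boldsymbol x}(\boldsymbol z)<\inf Q_{\boldsymbol x}+\epsilon$ leads to $\mathcal D^*(\boldsymbol x)$.*

### 3.3. The role of negative rewards

Lemma 1 also describes what HOAL selects when neither assumption is imposed.

**Proposition 2.** *Let $\ell$ be as in Theorem 1, let $\boldsymbol z$ minimize $Q_{\boldsymbol x}$, and let $S$ be the set of children of a nonleaf node. There is $\theta\ge1$ such that every child with the largest score maximizes $R_i+(\theta-1)R_i^-$ over $i\in S$.*

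Thus HOAL acts as though negative rewards were multiplied by $\theta$. Assumptions 1 and 2 make the optimal child win for every such factor.

## 4. Discussion

We have given a short proof of the Fisher consistency of HOAL for the full class of losses, trees and reward distributions in [3]. The embedding enters only through (2.1), so the scaling between layers plays no part in consistency.

Lemma 1 does not use the reflected form of the loss. It applies to any pairwise surrogate whose conditional loss at each node is convex and differentiable in the score difference. It may therefore be useful for designing surrogates that require weaker conditions on negative rewards.

## Appendix A: Proof of conclusions in Section 3

### A.1. Proof of Lemma 1

Every $\phi_j'$ is nondecreasing, so replacing $s_i$ by $s_t$ in (3.1), with each $s_j$ held fixed, gives
$$
g_i\le\sum_{j\in S}\phi_i'(s_t-s_j)-\sum_{j\in S}\phi_j'(s_j-s_t).
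$$
The second sum also occurs in $g_t$ and cancels on subtraction. □

### A.2. Proof of Theorem 1

Taking the conditional expectation in (2.2) cancels the propensity scores and gives
$$
Q_{\boldsymbol x}(\boldsymbol z)=\sum_{i\in\mathcal T}\sum_{j\in\mathrm{Sib}(i)}\phi_i(s_i-s_j),
\qquad
\phi_i(u)=R_i^+\ell(u)-R_i^-\ell(-u).
$$
Each $\phi_i$ is differentiable and convex, because $\ell$ is and $R_i^-\le0\le R_i^+$. Let $S$ be the set of children of a node. By (2.1) and the chain rule,
$$
\langle\nabla Q_{\boldsymbol x}(\boldsymbol z),\boldsymbol\eta_i\rangle=c\,g_i,\qquad i\in S,\tag{A.1}
$$
with $g_i$ as in (3.1), where the two terms with $j=i$ cancel.

Suppose that the top–down path of $\boldsymbol z$ differs from $\mathcal D^*(\boldsymbol x)$. Take $S$ to be the children of the node where the two paths part. The optimal path continues to some $o\in S$, while the top–down path continues to some $t\ne o$ with $s_t=\max_{j\in S}s_j$. For $u\ge0$,
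$$
(\phi_o'-\phi_t')(u)=(R_o-R_t)\,\ell'(u)+(R_o^--R_t^-)\{\ell'(-u)-\ell'(u)\}<0.\tag{A.2}
$$
Indeed, the first term is negative by Assumption 1 and $\ell'<0$. The second is nonpositive by Assumption 2 and the monotonicity of $\ell'$.

Apply Lemma 1 with $i=o$. All terms of its sum are negative by (A.2), and keeping only the term $j=t$ gives
$$
g_o-g_t\le(R_o-R_t)\,\ell'(0)<0.\tag{A.3}
$$
By (A.1), $\nabla Q_{\boldsymbol x}(\boldsymbol z)\ne\boldsymbol 0$, so $\boldsymbol z$ is not a minimizer. Hence $\mathcal D_{\boldsymbol f^*}(\boldsymbol x)=\mathcal D^*(\boldsymbol x)=\mathcal D_{\bar{\boldsymbol f}}(\boldsymbol x)$. □

### A.3. Proof of Proposition 1

Suppose that $\boldsymbol z$ leads to a path other than $\mathcal D^*(\boldsymbol x)$. With $o$ and $t$ as above, put $\boldsymbol d=(\boldsymbol\eta_o-\boldsymbol\eta_t)/c$. There are only finitely many possible pairs $(o,t)$. Thus (A.1), (A.3) and $s_o\le s_t$ give a constant $\gamma>0$, independent of $\boldsymbol z$, such that
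$$
\langle\nabla Q_{\boldsymbol x}(\boldsymbol z),\boldsymbol d\rangle\le-\gamma,
\qquad
\langle\boldsymbol z,\boldsymbol d\rangle\le0.\tag{A.4}
$$

(a) The penalized function is strongly convex, so it has a unique minimizer. By (A.4), its derivative at $\boldsymbol z$ along $\boldsymbol d$ is negative, so $\boldsymbol z$ is not that minimizer.

(b) For the linear loss, the second term in (A.2) vanishes, so (a) holds without Assumption 2. With $\lambda=1/2$, the minimizer in (a) is $\boldsymbol w(\boldsymbol x)$. By the Cauchy–Schwarz inequality, the constrained minimizer equals $\boldsymbol w/(E\|\boldsymbol w\|^2)^{1/2}$ almost surely. Positive multiples of a vector lead to the same path.

(c) Adding a constant to $\ell$, we may assume $\ell\ge0$. The function $Q_{\boldsymbol x}$ is a finite sum of terms $a\,\ell(\langle\boldsymbol b,\boldsymbol z\rangle)$ with $a>0$, and $\ell(u)\ge\ell(0)+\ell'(0)u\to\infty$ as $u\to-\infty$. Hence all arguments $\langle\boldsymbol b,\boldsymbol z\rangle$ are bounded below on
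$$
U=\{\boldsymbol z:Q_{\boldsymbol x}(\boldsymbol z)\le\inf Q_{\boldsymbol x}+1\},
$$
and also on the set $U'$ of points within distance one of $U$. On any half-line $[-M,\infty)$, the derivative $\ell'$ is continuous, monotone and bounded, and therefore uniformly continuous. It follows that $\nabla Q_{\boldsymbol x}$ is uniformly continuous on $U'$.

Consequently, there is $\tau>0$ such that, for every $\boldsymbol z\in U$ leading to a nonoptimal path, the derivative along $\boldsymbol d$ is at most $-\gamma/2$ throughout the segment from $\boldsymbol z$ to $\boldsymbol z+\tau\boldsymbol d$. Every such $\boldsymbol z$ satisfies $Q_{\boldsymbol x}(\boldsymbol z)\ge\inf Q_{\boldsymbol x}+\tau\gamma/2$, and we take $\epsilon=\min(1,\tau\gamma/2)$. □

### A.4. Proof of Proposition 2

Let $t$ have the largest score in $S$, and put
$$
\alpha=-\sum_{j\in S}\ell'(s_t-s_j),\qquad\beta=-\sum_{j\in S}\ell'(s_j-s_t).
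$$
These numbers do not depend on the choice of $t$, and $0<\alpha\le\beta$. At a minimizer all $g_i$ vanish by (A.1), so Lemma 1 gives
$$
0\le-\alpha(R_i^+-R_t^+)-\beta(R_i^--R_t^-),\qquad i\in S.
$$
This is the assertion with $\theta=\beta/\alpha$. □
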